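# When are critical sets spatial clusters? The price of contiguity for highly contagious diseases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The criticality of a set of people is the expected number of extra infections that occur if they go unvaccinated. Existing methods look for critical sets only among contiguous spatial clusters. We ask when this misses a far more dangerous scattered set.

We consider undirected networks with independent transmissions, in which neighbors on the map transmit with certainty and everyone is vaccinated with probability at least 1/2. Suppose that each case causes at most one further case on average, and that the expected total length of each person's long-range transmissions is bounded. We prove that the single-source outbreak enabled by *any* $k$ unvaccinated people is stochastically dominated by that of a random contiguous cluster of expected size $O(k)$. The constant is uniform up to and including the herd immunity threshold. For a worst-case source, this gives an $O(\log k)$-approximation to the most critical of *all* $k$-sets, although the objective is not submodular.

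The threshold is sharp for weighted populations. At any reproduction number above one, contiguity can lose a factor $\Omega(k)$, and Almost-ETH rules out a polylogarithmic approximation. In subcritical Kleinberg networks on $n$ nodes, contiguity loses a constant factor for every exponent $\alpha\ne2$. At $\alpha=2$, the worst-case weighted loss is $(\log n)^{1/2-o(1)}$.

## KEYWORDS

Criticality, herd immunity, percolation, non-submodular optimization

## 1 INTRODUCTION

Measles outbreaks occur even where average vaccine coverage is high, and health agencies need to know where a drop in coverage would do the most harm. Cadena, Marathe and Vullikanti [4] formalized this question through *criticality*, and they proposed algorithms for finding contiguous regions of high criticality.

Vaccine refusal need not be contiguous. Scattered refusers can infect one another through the remaining susceptible population, and such chains become long near the herd immunity threshold. A map on which every small cluster is safe could therefore still hide a dangerous set. Searching for that set directly is difficult, because criticality is not submodular.

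We call the ratio between the criticalities of the best $k$-set and the best contiguous $k$-set the *price of contiguity*. Throughout, transmission between map neighbors is certain, coverage is at least 1/2, and there is a single source. Our contributions are as follows.

**1. A domination theorem.** Let $\rho$ be the largest expected number of infections caused directly by one case. Let $\lambda$ be the largest expected total length of one person's long-range transmissions. If $\rho\le1$, every set of $k$ refusers is dominated by a random cluster of expected size at most $(11+3\lambda)k$ (Theorem 1). The bound does not depend on the degrees, the shape of the map, or the distance from the threshold. It extends to the spectral threshold, at a cost that depends on the heterogeneity of the network.

**2. An algorithm for arbitrary sets.** Combining this theorem with submodular orienteering [2] gives an $O((1+\lambda)\log k)$-approximation over all $k$-sets, when $\rho\le1$ and the source is worst-case (Theorem 2). To our knowledge, no earlier worst-case guarantee improves on the trivial $O(k)$.

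**3. Small world networks.** In subcritical Kleinberg networks, the price of contiguity is bounded for every exponent except the navigable one, $\alpha=2$. At that exponent, for suitable weights, a Cantor-like set beats every cluster by an unbounded factor (Theorem 3).

**4. Sharpness.** For weighted instances, the linear dependence on $\lambda$ is necessary. Once $\rho$ may exceed 1, the price can be linear in $k$, and under Almost-ETH the problem has no polylogarithmic approximation (Theorem 4).

**Table 1: Worst-case bounds for $k$-sets with a worst-case source. The lower bounds use weights in $\{0,1\}$.**

| Networks | Price of contiguity | Approximation over all sets |
|---|---|---|
| $\rho\le1$ | $\Theta(\min\{1+\lambda,k\})$ | $O((1+\lambda)\log k)$ |
| $\rho\le\rho_0$ for fixed $\rho_0>1$, and $\lambda\le10$ | $\Theta(k)$ | No $2^{(\log k)^{1-\eta}}$, under Almost-ETH |
| Subcritical Kleinberg, $\alpha\ne2$ | $O(1)$ | $O(\log k)$ |
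| Subcritical Kleinberg, $\alpha=2$ | $(\log n)^{1/2-o(1)}$ | $O(\sqrt{\log n}\,\log k)$ |

## 2 PRELIMINARIES

The population is a set $V$ of $n$ nodes. Each pair of distinct nodes has a transmission probability $p_{uv}=p_{vu}$, and $p_{uu}=0$. Node $v$ is vaccinated with probability $x_v$, and we write $q_v=1-x_v$. It has a weight $w(v)\ge0$, so that $w\equiv1$ counts infections.

The *map* is a connected graph $H$ on $V$, with shortest-path distance $d$. A *cluster* is a nonempty set that is connected in $H$. We make two standing assumptions.

- **(A1)** $q_v\le1/2$ for every $v$.
- **(A2)** $p_{uv}=1$ for every edge $uv$ of $H$.

Assumption (A2) says that one case in an unvaccinated cluster infects all of it. The same property is assumed in [4, Section 3.3.2]. All other transmission probabilities are arbitrary.

We describe the final outbreak by percolation. In a realization $\omega$, each node $v$ is *open* with probability $q_v$ and each edge $uv$ is open with probability $p_{uv}$, all independently. A path is open if all its nodes and edges are. Let $\omega^S$ be $\omega$ with the nodes of $S$ forced open, which models their refusing vaccination. Define:

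- $\mathrm{Out}_\omega(S,s)$, the set of nodes joined to the source $s$ by an open path in $\omega^S$. It is empty if $s$ is closed.
- $\mathrm{Reach}_\omega(T)$, the set of nodes joined to some node of $T$ by an open path in $\omega^T$.

We drop $\omega$ when it is clear. The *influence* of $T$ is $\sigma(T)=\mathbb E\,w(\mathrm{Reach}(T))$.

The next-generation matrix is $K(u,v)=p_{uv}q_v$. Put
$$\rho=\max_u\sum_vK(u,v),\qquad \lambda=\max_u\sum_{v\ne u}p_{uv}\,(d(u,v)-1).$$
If all contacts are map edges, then $\lambda=0$.

An instance has *herd immunity with heterogeneity $\kappa$* if some $\psi:V\to[1,\kappa]$ satisfies $K\psi\le\psi$. The case $\kappa=1$ is exactly $\rho\le1$. If all $q_v>0$ and $K$ has spectral radius at most one, its Perron vector serves as $\psi$ for a suitable $\kappa$.

We use two classical inequalities for independent bits. By Harris's inequality [9], decreasing events are positively correlated. By the BK inequality [3], the probability that several increasing events occur on disjoint sets of open coordinates is at most the product of their probabilities.

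### 2.1 Criticality and Problem Formulations

Following [4], the criticality of $S$ for the source $s$ is
$$\mathrm{crit}(S,s)=\mathbb E\,w(\mathrm{Out}(S,s))-\mathbb E\,w(\mathrm{Out}(\emptyset,s)).$$

**Problem 1 (Unrestricted MaxCrit).** *Find $S\subseteq V$ with $|S|\le k$, and $s\in S$, maximizing $\mathrm{crit}(S,s)$.*

Let $\mathrm{OPT}_k$ be the optimum. Let $\mathrm{OPT}^c_k$ be the optimum when $S$ must be a cluster, which is the MaxCrit problem of [4] at the resolution of single nodes. The price of contiguity is $\mathrm{OPT}_k/\mathrm{OPT}^c_k$.

Our upper bounds on this ratio follow from a property that does not involve the weights.

**Definition.** An instance is *$C$-clustered* if the following holds for every $S\subseteq V$ and $s\in S$. There is a random cluster $\mathbf R\ni s$, independent of the epidemic, such that $\mathbb E|\mathbf R|\le C|S|$ and
$$\Pr[\mathrm{Out}(S,s)\in\mathcal A]\le\Pr[\mathrm{Out}(\mathbf R,s)\in\mathcal A]$$
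for every family $\mathcal A\subseteq2^V$ that is closed under taking supersets.

## 3 KEY PROPERTIES OF CRITICALITY

### 3.1 Criticality and influence

**Observation 1.** *Criticality is not submodular.*

Take a path $u,v,z$ with $x\equiv1$ and $w\equiv1$. Adding $z$ to $\{u\}$ gains nothing, while adding it to $\{u,v\}$ gains one. This holds whether the source is fixed at $u$ or chosen optimally. The submodularity statement of [4, Lemma 3.1] therefore cannot be used for Problem 1. On clusters that contain the source, however, criticality is close to a submodular function.

**Lemma 3.1.** *The function $\sigma$ is monotone and submodular. If $R$ is a cluster and $s\in R$, then $\mathrm{Out}(R,s)=\mathrm{Reach}(R)$ and $\sigma(R)/2\le\mathrm{crit}(R,s)\le\sigma(R)$.*

*Proof.* Looking at the last node of $T$ on a path shows that $\mathrm{Reach}_\omega(T)=\bigcup_{u\in T}\mathrm{Reach}_\omega(\{u\})$. Hence $\sigma$ is an average of coverage functions, as in [11]. The identity follows from (A2). By (A1), the baseline term equals $q_s\sigma(\{s\})\le\sigma(R)/2$. □

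Since $\mathrm{Out}(S,s)\subseteq\mathrm{Reach}(S)$ for $s\in S$, the best single node is always a $2k$-approximation. In particular, the price of contiguity is at most $2k$.

### 3.2 Domination by clusters

**Theorem 1.** *Assume (A1) and (A2). Every instance that has herd immunity with heterogeneity $\kappa$ is $\kappa^2(11+3\lambda)$-clustered.*

Fix $S$ and $s\in S$, and let $k=|S|$. The *backbone* $B(\omega)$ is the union of all self-avoiding paths from $s$ to nodes of $S$ that are open in $\omega^S$. It is a connected graph containing $s$.

The proof has two steps. First, the backbone of one epidemic can replace $S$ in an independent epidemic. Second, under herd immunity the backbone is small, even when the outbreak is very large.

#### 3.2.1 Reusing the backbone

**Lemma 3.2.** *Let $\omega,\omega'$ be independent realizations, and let $\mathcal A$ be closed under supersets. Then*
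$$\Pr[\mathrm{Out}_\omega(S,s)\in\mathcal A]\le\Pr[\mathrm{Reach}_{\omega'}(V(B(\omega)))\in\mathcal A].$$

*Proof.* We use the coordinate-splitting argument behind the BK inequality [3]. Call a tree *admissible* if it contains $s$ and is a union of paths from $s$ to nodes of $S$.

For a set $J$ of coordinates (nodes and edges), let $\omega[J]$ agree with $\omega'$ on $J$ and with $\omega$ elsewhere. Let $E_J$ be the event that some admissible tree $T$ satisfies
$$T\text{ is open in }\omega^S\quad\text{and}\quad\mathrm{Reach}_{\omega[J]}(V(T))\in\mathcal A.$$

Some open admissible tree $T$ contains every infected node of $S$, and for this tree $\mathrm{Out}_\omega(S,s)\subseteq\mathrm{Reach}_\omega(V(T))$. So the left side of the lemma is at most $\Pr[E_\emptyset]$. Every open admissible tree lies in $B(\omega)$. So when $J$ contains all coordinates, $\Pr[E_J]$ is at most the right side.

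It remains to show that $\Pr[E_J]\le\Pr[E_{J\cup\{j\}}]$ for $j\notin J$. Condition on all bits except $\omega_j$ and $\omega'_j$. The first requirement on $T$ depends only on the nodes and edges of $T$, and the second depends on none of them. Group the trees according to whether they contain $j$. This gives nondecreasing functions $f,g:\{0,1\}\to\{0,1\}$ with
$$\mathbf 1_{E_J}=f(\omega_j)\vee g(\omega_j),\qquad\mathbf 1_{E_{J\cup\{j\}}}=f(\omega_j)\vee g(\omega'_j).$$
Any two nondecreasing Boolean functions of one bit are comparable. The first expression therefore has mean $\max(\mathbb Ef,\mathbb Eg)$, and the mean of the second is at least this. □

#### 3.2.2 The size of the backbone

Let $U=V\setminus S$. For $v\in U$, let $\varphi(v)$ be the probability that $v\in\mathrm{Reach}(S)$ when $v$ is forced open. For every $v$, let $\theta(v)=\Pr[v\in\mathrm{Reach}(S)]$. Thus $\theta=1$ on $S$, and $\theta(v)=q_v\varphi(v)$ on $U$.

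A node $v\in U$ on the backbone is open and has two open paths to $S$ that share only $v$. An edge $uv$ on the backbone is open, and its ends have disjoint open paths to $S$, possibly of length zero. The BK inequality gives
$$\Pr[v\in B]\le q_v\varphi(v)^2\quad(v\in U),\qquad\Pr[uv\in B]\le p_{uv}\theta(u)\theta(v).\tag{1}$$

Near the threshold, $\sum_v q_v\varphi(v)$ can be much larger than $k$. The sum of squares in (1) cannot.

**Lemma 3.3.** *Under (A1) and herd immunity with heterogeneity $\kappa$,*
$$\sum_{v\in U}q_v\varphi(v)^2\le10\kappa^2k.$$

*Proof.* Fix $u\in U$, and put $a_v=K(u,v)\varphi(v)$ for $v\in U$. Define
$$h(u)=\sum_{v\in S}p_{uv},\qquad m(u)=\sum_{v\in U}a_v,\qquad b(u)=\sum_{v\in U}a_v^2.$$
Note that $m(u)\le(K\psi)(u)\le\kappa$.

*A local inequality.* For $v\in U\setminus\{u\}$, let $A_v$ be the event that $uv$ is open and $v$ has an open path to $S$ that avoids $u$. This event is increasing, and $\Pr[A_v]\le a_v$. If $u$ is joined to $S$, then either it has an open edge to $S$ or some $A_v$ occurs. By Harris's inequality,
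$$\varphi(u)\le h(u)+1-\prod_v(1-a_v).$$

Let $e_1,e_2,e_3$ be the first three elementary symmetric polynomials in the $a_v$. They satisfy $e_1=m$, $2e_2=m^2-b$ and $3e_3\le e_1e_2$. The function
$$G(t)=tm-1+\prod_v(1-ta_v)$$
is convex on $[0,1]$, and $G(0)=0$. At $t=1/\kappa$ we have $tm\le1$, so Bonferroni's inequality gives
$$G(t)\ge t^2e_2-t^3e_3\ge t^2(m^2-b)/3.$$
Convexity gives $G(1)\ge\kappa\,G(1/\kappa)$. Hence, at every node of $U$,
$$\varphi\le h+m-\frac{m^2-b}{3\kappa}.\tag{2}$$

*Summing over the network.* Write $\langle f\rangle=\sum_{u\in U}q_u\psi(u)f(u)$. We have $q_uK(u,v)=q_vK(v,u)$ and $K\psi\le\psi$. So for every $f\ge0$,
$$\Big\langle\sum_{v\in U}K(\cdot,v)f(v)\Big\rangle\le\sum_{v\in U}q_vf(v)\,(K\psi)(v)\le\langle f\rangle.$$
Taking $f=\varphi$ gives $\langle m\rangle\le\langle\varphi\rangle$. Taking $f=\varphi^2$ and using $K(u,v)\le1/2$ gives $\langle b\rangle\le\langle\varphi^2\rangle/2$. Also,
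$$\langle h\rangle\le\sum_{v\in S}(K\psi)(v)\le\kappa k.$$

Apply $\langle\cdot\rangle$ to (2). The terms linear in $\varphi$ cancel, which leaves
$$\langle m^2\rangle\le\tfrac12\langle\varphi^2\rangle+3\kappa^2k.$$
Finally, $\varphi\le h+m$ and $\varphi\le1$ together imply $\varphi^2\le m^2+2h$. Therefore $\langle\varphi^2\rangle\le\frac12\langle\varphi^2\rangle+5\kappa^2k$. The lemma follows because $\psi\ge1$. □

*Proof of Theorem 1.* Draw $\omega$, and let $\mathbf R$ consist of $V(B(\omega))$ together with a shortest map path between the ends of each backbone edge. This is a cluster containing $s$. For an independent realization $\omega'$, Lemma 3.1 gives
$$\mathrm{Out}_{\omega'}(\mathbf R,s)=\mathrm{Reach}_{\omega'}(\mathbf R)\supseteq\mathrm{Reach}_{\omega'}(V(B(\omega))).$$
Domination now follows from Lemma 3.2.

By (1) and Lemma 3.3, $\mathbb E|V(B)|\le11\kappa^2k$. By (A1) and the same lemma, $\sum_v\theta(v)^2\le k+5\kappa^2k\le6\kappa^2k$. Using (1) again, the expected number of nodes added by the map paths is at most
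$$\sum_{\{u,v\}}p_{uv}(d(u,v)-1)\,\frac{\theta(u)^2+\theta(v)^2}{2}\le\frac\lambda2\sum_v\theta(v)^2\le3\kappa^2\lambda k.\qquad\square$$

### 3.3 Consequences for worst-case and fixed sources

Let $\sigma_k$ be the largest influence of the node set of a walk in $H$ with at most $k-1$ steps.

**Corollary 3.4.** *Suppose that the instance is $C$-clustered.*

*(a) For every $k$, $\ \mathrm{OPT}_k\le(1+2C)\,\sigma_k\le(2+4C)\,\mathrm{OPT}^c_k$.*

*(b) For every $k$-set $S$ and $s\in S$, some cluster $R\ni s$ satisfies*
$$\frac{\mathrm{crit}(R,s)}{k+|R|}\ge\frac{\mathrm{crit}(S,s)}{(1+C)k}.$$

*(c) For every $k$-set $S$, $s\in S$, threshold $t$ and $\varepsilon\in(0,1)$, some cluster $R\ni s$ with $|R|\le Ck/\varepsilon$ satisfies*
$$\Pr[w(\mathrm{Out}(R,s))\ge t]\ge\Pr[w(\mathrm{Out}(S,s))\ge t]-\varepsilon.$$

*Proof.* (a) Traverse a spanning tree of a cluster $R$ and cut the traversal into pieces. This covers $R$ by at most $1+2|R|/k$ walks, each with at most $k-1$ steps. Subadditivity gives $\sigma(R)\le(1+2|R|/k)\sigma_k$. If $\mathbf R$ dominates an optimal solution, then
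$$\mathrm{OPT}_k\le\mathbb E\,\sigma(\mathbf R)\le(1+2C)\sigma_k.$$
Lemma 3.1 gives $\sigma_k\le2\,\mathrm{OPT}^c_k$.

(b) The baseline is the same for $S$ and $\mathbf R$, so $\mathbb E\,\mathrm{crit}(\mathbf R,s)\ge\mathrm{crit}(S,s)$. Also $\mathbb E(k+|\mathbf R|)\le(1+C)k$. Some outcome attains at least the ratio of these expectations.

(c) Combine domination with Markov's inequality, which gives $\Pr[|\mathbf R|>Ck/\varepsilon]\le\varepsilon$. □

Parts (b) and (c) address the fixed-source setting of the ECrit problem in [4]. They allow the cluster to exceed the budget.

Part (a) also applies to block groups of at most $g$ nodes, with price $O(gC)$. For this, map edges must stay within a block group or join adjacent ones, and contiguous unions of block groups must be clusters. Any $k$ block groups contain at most $gk$ nodes, so the proof bounds their criticality by $(1+2gC)\sigma_k$. A walk with $k-1$ steps lies in at most $k$ contiguous block groups.

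## 4 PROPOSED METHOD

We use a theorem of Belgi and Nutov [2, Theorem 3(i)] in the following form. The input is a graph, two nodes $a,b$, an integer $k\ge2$, and a value oracle for a monotone submodular function $f$ with $f(\emptyset)=0$. A deterministic polynomial-time algorithm finds an $a$–$b$ walk with at most $k-1$ steps, if one exists, whose value is within a factor $\beta=O(\log k)$ of the best such walk.

**Algorithm 1** CriticalSet$(H,p,x,w,k)$

1. Draw $N=O(\beta^2n^3)$ independent realizations $\omega_1,\dots,\omega_N$.
2. Let $\hat\sigma(T)=\frac1N\sum_iw(\mathrm{Reach}_{\omega_i}(T))$.
3. Run the algorithm of [2] on $H$ and $\hat\sigma$, for every pair of endpoints.
4. Return the node set $R$ of the best walk found, and any $s\in R$.

**Theorem 2.** *Assume (A1) and (A2). On a $C$-clustered instance, Algorithm 1 runs in polynomial time and, with probability at least $1-2^{-n}$, returns an $O(C\log k)$-approximation for Problem 1. Under herd immunity with heterogeneity $\kappa$, the ratio is $O(\kappa^2(1+\lambda)\log k)$.*

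*Proof.* The function $\hat\sigma$ is a coverage function that can be evaluated in polynomial time. Let $w_{\max}=\max_vw(v)$, so that $w_{\max}\le\sigma_k$. Each sample lies in $[0,nw_{\max}]$. By Hoeffding's inequality and a union bound over all $2^n$ sets, with the stated probability
$$|\hat\sigma(T)-\sigma(T)|\le\frac{\sigma_k}{4\beta}\quad\text{for all }T.$$
On this event,
$$\sigma(R)\ge\frac1\beta\Big(\sigma_k-\frac{\sigma_k}{4\beta}\Big)-\frac{\sigma_k}{4\beta}\ge\frac{\sigma_k}{2\beta}.$$
Lemma 3.1 and Corollary 3.4(a) give $\mathrm{crit}(R,s)\ge\mathrm{OPT}_k/(4\beta(1+2C))$. The last claim follows from Theorem 1. □

## 5 SMALL WORLD NETWORKS

The analysis in [4] uses Kleinberg's model [12], in which $\lambda$ is unbounded when $\alpha\le3$. The geometry of the grid gives a better bound than Theorem 1 in this range.

Let $H$ be the $L\times L$ grid, so that $n=L^2$. For $d(u,v)\ge2$, let
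$$p_{uv}=\frac{d(u,v)^{-\alpha}}{Z},\qquad Z=\sum_{j=1}^{2L}j^{1-\alpha}.$$
The long-range ties are thus part of the randomness, and sets are chosen without seeing them.

Call the instance *$\chi$-subcritical* if $\mathbb E|\mathrm{Reach}(\{u\})|\le\chi$ for every $u$. If $\rho<1$, counting paths shows that $\chi=1/(1-\rho)$ suffices.

**Theorem 3.** *Fix $\alpha\ge0$, and assume (A1) and (A2).*

*(a) A $\chi$-subcritical Kleinberg instance is $O_\alpha(\chi)$-clustered if $\alpha\ne2$. It is $O(\chi\sqrt{\log n})$-clustered if $\alpha=2$.*

*(b) For $\alpha=2$, $x\equiv1$ (so $\chi=1$) and all large $L$, there are weights in $\{0,1\}$ and a budget $k$ for which the price of contiguity is $\Omega(\sqrt{\log n/\log\log n})$.*

### 5.1 The upper bound

We use the strip construction of Few [8]. Any $t\ge1$ nodes in a grid rectangle with sides at most $3\ell$ lie in a cluster of size $O(\ell\sqrt t)$. To build it, take one row and every $\lceil\ell/\sqrt t\,\rceil$-th column, starting with the first. Then join each of the $t$ nodes horizontally to a chosen column.

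Fix $S\ni s$ with $|S|=k$, and define $B$ and $\theta$ as in Section 3.2. Then
$$\mathbb E|V(B)|\le\sum_v\theta(v)=\mathbb E|\mathrm{Reach}(S)|\le\chi k.$$

For each $\ell=2^j$ with $1\le j\le\lceil\log_22L\rceil$, tile the grid by squares of side $\ell$. For a tile $Q$, let $Q^*$ be its union with the at most eight surrounding tiles. Let $t_Q$ count the backbone edges that have an end in $Q$ and length in $(\ell/2,\ell]$. Both ends of such an edge lie in $Q^*$. By (1) and Jensen's inequality,
$$\mathbb E\sqrt{t_Q}\le\frac{(\ell/2)^{-\alpha/2}}{\sqrt Z}\sum_{v\in Q^*}\theta(v).$$

For each tile, connect the ends of these $t_Q$ edges by the strip construction. Let $\mathbf R$ be the union of all these sets with $V(B)$. The ends of every backbone edge are connected within $\mathbf R$, so $\mathbf R$ is a cluster. It dominates $S$ by Lemmas 3.1 and 3.2.

At each scale, a node lies in at most nine sets $Q^*$. Therefore
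$$\mathbb E|\mathbf R|\le\chi k\Big(1+O_\alpha(1)\,Z^{-1/2}\sum_j2^{j(1-\alpha/2)}\Big).$$
There are three cases.

- If $\alpha>2$, the sum is bounded and $Z\ge1$.
- If $\alpha<2$, the sum is $O(L^{1-\alpha/2})$ and $Z=\Theta(L^{2-\alpha})$.
- If $\alpha=2$, both the sum and $Z$ are $\Theta(\log L)$.

This proves (a). □

### 5.2 The lower bound at $\alpha=2$

Let
$$a=\Big\lceil64\sqrt{Z\ln(24\log_2^2L)}\Big\rceil=\Theta\big(\sqrt{\log L\,\log\log L}\big).$$
Let $J$ be the largest integer with $a4^J\le L$. Then $J=\Theta(\log L)$, and we may assume $J\ge2$.

We use the four-corner Cantor construction. A level-0 copy is a solid $a\times a$ square. A level-$i$ copy consists of four level-$(i-1)$ copies, placed in the corners of a square of side $a4^i$. It has $a^24^i$ nodes. Let $S$ be a level-$J$ copy, let $k=|S|$, and let $w$ be the indicator of $S$.

*The set $S$ sustains an outbreak.* Force $S$ open, and define the *core* of each copy recursively. At level 0, it is the whole copy. At level $i$, it is the union of the four subcores if both of the following hold, and it is empty otherwise:

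- every two nonempty subcores are joined by an open edge;
- the union contains at least $1/8$ of the copy.

A nonempty core is connected by open paths.

Two nonempty subcores of a level-$i$ copy each have at least $a^24^{i-1}/8$ nodes, at mutual distances at most $2a4^i$. Given the subcores, the probability that no open edge joins these two is at most
$$\exp\Big(-\frac{a^2}{4096Z}\Big)\le\frac1{24J^2}.$$

Let $u_i$ be the expected fraction of a level-$i$ copy that lies outside its core. The size condition fails only if all four subcores miss more than half of their copies. By independence and Markov's inequality, this has probability at most $(2u_{i-1})^4$. There are six pairs of subcores, so
$$u_i\le u_{i-1}+16u_{i-1}^4+\frac1{4J^2},\qquad u_0=0.$$
Induction gives $u_i\le i/(2J^2)$, and hence $u_J\le1/4$.

Let $Y$ be the size of the top core. A uniformly random source in $S$ infects at least $\mathbb EY^2/k\ge9k/16$ nodes of $S$ in expectation. The baseline is zero, so $\mathrm{OPT}_k\ge k/2$.

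*Every cluster misses most of $S$.* Let $R$ be a cluster with $|R|\le k$. Since $x\equiv1$, its criticality is $m=|R\cap S|$.

The *frame* of a level-$i$ copy is the set of nodes whose $\ell_\infty$-distance from the copy's square lies in $(a4^i/2,\,a4^i]$. Distinct level-$i$ squares are more than $2a4^i$ apart. Every frame of a lower level lies within distance $a4^{i-1}$ of some level-$i$ square. Hence all frames are pairwise disjoint.

Suppose that $m>a^24^{J/2}$. For each $i\le J/2$, the cluster meets at least $m/(a^24^i)>1$ copies of level $i$. It must cross each of their frames, using at least $a4^i/2$ nodes in each. Summing over these levels gives $k\ge(J/2)\cdot m/(2a)$.

Otherwise, $m\le k2^{-J}$. In both cases $m\le4ak/J$. The price of contiguity is therefore at least $J/(8a)$, which proves (b). □

## 6 LIMITS OF CONTIGUITY

Almost-ETH [17] is the hypothesis that, for every $\gamma>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\gamma}})$.

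**Theorem 4.** *Fix $\rho_0>1$. The following hold for instances that satisfy (A1) and (A2) and have weights in $\{0,1\}$.*

*(a) For all integers $2\le M\le k/2$, some instance with $\rho=0$ and $\lambda\le14M$ has price of contiguity $\Omega(M)$.*

*(b) For every $k\ge4$, some instance with $\rho\le\rho_0$ and $\lambda\le10$ has price of contiguity $\Omega_{\rho_0}(k)$.*

*(c) Assume Almost-ETH, and fix $\eta\in(0,1)$. No deterministic polynomial-time algorithm approximates Problem 1 within $2^{(\log k)^{1-\eta}}$ on instances with $\rho\le\rho_0$ and $\lambda\le10$.*

The reduction in (c) is deterministic, so the randomized form of the hypothesis also excludes randomized algorithms.

All three constructions have $M$ *towns*, each with one *hub*. Hubs have weight 1, and all other nodes have weight 0. On the map, the hubs are joined to a common node by otherwise disjoint paths of length $k$. The hubs and all nodes on these paths have $q=0$. Thus $k$ refusers cannot open a map route between two hubs, and $\mathrm{OPT}^c_k\le1$. Transmission probabilities that are not specified below or by (A2) are zero.

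### 6.1 Long-range contacts

*Proof of (a).* Let $x\equiv1$. Give each hub $m=\lfloor k/M\rfloor-1\ge k/(3M)$ leaves on the map. Between leaves of different towns, set $p=2/(Mm^2)$. Then $\lambda\le2(2k+1)/m\le14M$.

Let $S$ contain all hubs and leaves. Each pair of towns is joined by an open edge independently, with probability at least $1-e^{-2/M}$. By the giant component theorem [7], an outbreak that starts at a hub reaches $\Omega(M)$ hubs in expectation. □

### 6.2 Reproduction numbers above one

We may assume $\rho_0\le2$. Put $\mu=(1+\rho_0)/2$.

Each town now contains some *schools* of $W$ *pupils*. Pupils have $q=1/2$, and $p=2\mu/W$ between pupils of the same school. Each pupil has a private *parent* with $q=0$, who is adjacent on the map to that pupil and to the town's hub.

Some pairs of schools in different towns are *linked*, and each school has at most $D$ links. Between pupils of linked schools, set $p=\varepsilon/W^2$, where $\varepsilon\le1$.

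Since $\mu>1$, the giant component theorem [7] gives constants $\zeta\in(0,1)$ and $W_0$ with the following property. If $W\ge W_0$, then with probability at least $1/2$ a school contains an open component of at least $\zeta W$ pupils. Take the least integer
$$W\ge\max\{W_0,\ (2k+3)D,\ 2D/(\rho_0-1)\}.$$
Then $\rho\le\mu+D/W\le\rho_0$ and $\lambda\le6\mu+(2k+3)D/W\le10$.

Call a school *tapped* if $S$ contains the parent of one of its pupils.

**Lemma 6.1.** *Suppose that $S$ contains the hubs of two towns, and that there are $P\ge1/(2\varepsilon)$ links between their tapped schools. Then the two hubs are joined by an open path with probability at least $\zeta^4/16$.*

*Proof.* In each tapped school, fix a pupil whose parent is in $S$. Call the school *good* if this pupil lies in an open component of size at least $\zeta W$ within the school. Schools are good independently, and by symmetry each is good with probability at least $\zeta/2$.

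Let $Y$ be the fraction of the $P$ links that join two good schools, so that $\mathbb EY\ge\zeta^2/4$. Condition on the states inside the schools. The hubs are then connected with probability at least
$$1-e^{-\zeta^2\varepsilon PY}\ge1-e^{-\zeta^2Y/2}\ge\zeta^2Y/4.$$
Taking expectations proves the lemma. □

*Proof of (b).* Take $M=\lfloor k/2\rfloor$ towns with one school each. Link all pairs, with $\varepsilon=1$ and $D=M$. Let $S$ contain every hub and one parent from each town, and start the outbreak at a hub. Lemma 6.1 gives $\mathrm{OPT}_k\ge\zeta^4M/16$. □

### 6.3 Hardness of approximation

Manurangsi [17, Theorem 1] proves the following under Almost-ETH, for every fixed $\eta'\in(0,1)$. Given a graph $F$ on $N$ vertices and an integer $r$, no polynomial-time algorithm distinguishes between these cases:

- **Yes:** $F$ contains a clique on $r$ vertices.
- **No:** every $r$ vertices span at most $\delta\binom r2$ edges, where $\delta=2^{-(\log N)^{1-\eta'}}$.

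*Proof of (c).* Take $\eta'=\eta/2$, and assume $r\ge2$. Set
$$M=\lceil\delta^{-1/2}\rceil,\quad t=M^3N,\quad\varepsilon=(rt)^{-2},\quad D=MNt,\quad k=M(rt+1).$$
For each vertex $i$ of $F$, every town has $t$ schools of *type* $i$. Two schools in different towns are linked when their types are adjacent in $F$. The instance has size polynomial in $N$.

*Yes case.* Choose every hub, and one parent in each school whose type lies in the clique. This uses exactly $k$ nodes. Any two towns have $r(r-1)t^2\ge1/(2\varepsilon)$ links between their tapped schools. By Lemma 6.1, $\mathrm{OPT}_k\ge\zeta^4M/16$.

*No case.* Fix any $S$ with $|S|\le k$, and any source. Call a link open if some edge between its two schools is open. Links are open independently, each with probability at most $\varepsilon$.

If at least two hubs are infected, then each infected hub has an open path to another hub with no hub in its interior. Such a path leaves through a parent, continues through pupils only, and ends through another parent. It yields a self-avoiding path of open links from a tapped school in the first town to a different tapped school. The number of infected hubs is therefore at most one plus the number of such oriented paths.

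We have $k^2\varepsilon\le4M^2$ and $\varepsilon D\le1/(4M^2)$. So the expected number of these paths with at least two links is at most
$$k^2\sum_{\ell\ge2}\varepsilon^\ell D^{\ell-1}\le2.$$

To count paths with one link, let $y_i\in[0,1]$ be the fraction of the $Mt$ schools of type $i$ that are tapped. Then $\sum_iy_i\le2r$. If $A$ is the adjacency matrix of $F$, the expected number of such paths is at most $(M/r)^2\,y^{\mathsf T}Ay$.

Let $X$ contain each vertex $i$ independently with probability $y_i$, and let $e(X)$ be the number of edges it spans. The No condition gives $2e(X)\le\delta\max(r,|X|)^2$. To see this, extend $X$ to $r$ vertices if it is small, and average over its $r$-subsets if it is large. Hence
$$y^{\mathsf T}Ay=\mathbb E[2e(X)]\le\delta\,(r^2+\mathbb E|X|^2)\le7\delta r^2.\tag{3}$$
Since $M^2\delta\le4$, the criticality of $S$ is at most $1+2+28=31$.

The gap between the two cases is $\Omega(M)$, which exceeds $2^{(\log k)^{1-\eta}}$ for large $N$. The bound 31 used the No condition only through (3). So in the Yes case, an algorithm with this ratio must output a set that violates (3). Checking (3) distinguishes the two cases in polynomial time. □

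## 7 RELATED WORK

Criticality, the two choices of source, and the restriction to contiguous regions come from Cadena, Marathe and Vullikanti [4]. Their algorithms build on connected submodular maximization [14]. Recent progress on that problem and on submodular orienteering appears in [2, 5]. Those guarantees compare the output with the best *connected* solution. The logarithmic factor in Theorem 2 is due to [2], and the new part is the comparison with all sets.

Choosing arbitrary nodes to enable a cascade is studied as network design by Sheldon et al. [19] and as influence boosting by Lin, Chen and Lui [16]. Both note that submodularity fails. They use integer programming and data-dependent guarantees, respectively. The effect of clustered refusal on outbreaks has been studied by simulation [18] and in random network models [10].

Lemonnier, Scaman and Vayatis [15] bound the total influence of a seed set through a spectral radius. They also use a correlation inequality to obtain a recursion for infection probabilities, as in the first step of Lemma 3.3. That lemma is an inhomogeneous counterpart of the square-root law for the magnetization in mean-field percolation [1]. Here it controls the backbone, which stays linear in $k$ even when the total influence does not.

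Lemma 3.2 applies the method of van den Berg and Kesten [3]. The multiscale argument in Section 5.2 is in the spirit of hierarchical long-range percolation [6, 13].

## 8 CONCLUSIONS

For a highly contagious disease with bounded $\kappa$ and $\lambda$, herd immunity ensures that some contiguous cluster is nearly as critical as any set of the same size, given a worst-case source. Under these conditions, finding the most critical cluster bounds the risk from every pattern of refusal of that size. For weighted populations, this conclusion can fail at any reproduction number above one. It also fails at the navigable exponent of Kleinberg's model.

Three questions remain open. We do not know whether herd immunity allows a constant-factor approximation. We do not know whether the price of contiguity on a planar lattice stays bounded up to the lattice's true percolation threshold, which lies beyond $\rho=1$. Finally, the two bounds at $\alpha=2$ differ by a factor of $\sqrt{\log\log n}$.

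## REFERENCES

[1] D. J. Barsky and M. Aizenman. 1991. Percolation critical exponents under the triangle condition. *Annals of Probability* 19.

[2] A. Belgi and Z. Nutov. 2026. Group Steiner Tree and Directed Submodular Orienteering. arXiv:2612.31745.

[3] J. van den Berg and H. Kesten. 1985. Inequalities with applications to percolation and reliability. *Journal of Applied Probability* 22.

[4] J. Cadena, A. Marathe, and A. Vullikanti. 2018. Critical spatial clusters for vaccine preventable diseases.

[5] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth. 2026. A Radius-Sensitive Approximation Algorithm for Connected Submodular Maximization. arXiv:2605.30053.

[6] D. A. Dawson and L. G. Gorostiza. 2013. Percolation in an ultrametric space. *Electronic Journal of Probability* 18.

[7] P. Erdős and A. Rényi. 1960. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

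[8] L. Few. 1955. The shortest path and the shortest road through n points. *Mathematika* 2.

[9] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

[10] T. Hiraoka, A. K. Rizi, M. Kivelä, and J. Saramäki. 2022. Herd immunity and epidemic size in networks with vaccination homophily. *Physical Review E* 105. arXiv:2112.07538.

[11] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[12] J. Kleinberg. 2000. The small-world phenomenon: An algorithmic perspective. In *STOC*.

[13] V. Koval, R. Meester, and P. Trapman. 2012. Long-range percolation on the hierarchical lattice. *Electronic Journal of Probability* 17.

[14] T.-W. Kuo, K. C.-J. Lin, and M.-J. Tsai. 2015. Maximizing submodular set function with connectivity constraint: Theory and application to networks. *IEEE/ACM Transactions on Networking* 23.

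[15] R. Lemonnier, K. Scaman, and N. Vayatis. 2014. Tight Bounds for Influence in Diffusion Networks and Application to Bond Percolation and Epidemiology. arXiv:1407.4744.

[16] Y. Lin, W. Chen, and J. C. S. Lui. 2017. Boosting information spread: An algorithmic approach. In *ICDE*.

[17] P. Manurangsi. 2026. Almost-Polynomial Ratio Almost-ETH-Hardness of Approximating Densest k-Subgraph. arXiv:1611.05991, version of October 2026.

[18] M. Salathé and S. Bonhoeffer. 2008. The effect of opinion clustering on disease outbreaks. *Journal of the Royal Society Interface* 5.

[19] D. Sheldon et al. 2010. Maximizing the spread of cascades using network design. In *UAI*.
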